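# Stable Faithfulness and Unavoidable Cancellation in Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Faithfulness is often defended on the ground that faithful models are stable: a small change of the parameters leaves their dependence relations intact. Zhang and Spirtes [2003] suggested that the $\lambda$ of their $\lambda$-Strong-Faithfulness assumption roughly measures this stability. In this paper we ask how stable a linear Gaussian model can be, measuring stability by the distance from its coefficients to the nearest unfaithful ones. We show that this distance can be exponentially larger than $\lambda$, and that under bounded collinearity a lower bound on it already yields uniformly consistent inference. Our main result is that for typical sparse structures *no* choice of coefficients is stable. In a random DAG with $p$ variables and mean degree $d$, with coefficient magnitudes confined to a fixed interval $[\epsilon,1]$, the best attainable distance is of constant order if $d<1$ and is $e^{-\Theta(p)}$ if $d>1$. We also construct structures on which allowing arbitrarily weak arrows does not restore stability.

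## 1 INTRODUCTION

### 1.1 STABILITY

Constraint-based causal inference reads features of a directed acyclic graph (DAG) off the conditional independence relations in a population. The **Markov assumption** guarantees that d-separated variables are conditionally independent, and the **Faithfulness assumption** guarantees the converse. Together they permit pointwise consistent inference but not uniformly consistent inference [Robins et al. 2003]. Zhang and Spirtes [2003] obtained uniform consistency from **$\lambda$-Strong-Faithfulness**, which requires $|\rho_{ab.C}|>\lambda$ whenever $a$ and $b$ are d-connected given $C$. Here $\rho_{ab.C}$ is the partial correlation.

There are two familiar defenses of Faithfulness. One is that the unfaithful parameters have measure zero [Spirtes et al. 1993]. The other is that faithful models are stable under small changes of the parameters [Pearl 2000]; see Boeken et al. [2024] for general openness results. In their closing discussion Zhang and Spirtes proposed $\lambda$ as a rough index of stability.

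The first defense has since been examined quantitatively. Uhler et al. [2013] and Lin et al. [2014] estimated the volume of parameters that violate strong faithfulness, and found that it can be large even for trees. Drton et al. [2024] studied when one small partial correlation forces another. These results do not settle the second defense. A partial correlation may be small merely because a path is long, in which case no nearby parameter makes it vanish. Moreover, a volume estimate leaves open that some well chosen parameters are very stable.

We therefore ask: given a causal structure, how far from every unfaithful model can a model with that structure be?

### 1.2 THE STABILITY RADIUS

Let $G$ be a DAG with arrow set $E$ over a causally sufficient set $\mathbf O$ of $p$ variables. We consider linear structural equation models

$$X_v=\sum_{u\to v}\beta_{uv}X_u+\xi_v ,$$

where the errors $\xi_v$ are independent standard Gaussians. Any model with independent nondegenerate Gaussian errors takes this form after rescaling, which does not affect partial correlations. The variables are observed in unknown units, so no knowledge of error variances is assumed. We call $\beta\in\mathbb R^E$ *unfaithful* if $\rho_{ab.C}=0$ for some d-connected triple $(a,b,C)$. We write $\lambda(G,\beta)$ for the least value of $|\rho_{ab.C}|$ over such triples.

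**Definition 1 (stability radius)** *The stability radius of a model is*

$$r(G,\beta)=\inf\Big\{\max_{e\in E}|\beta'_e-\beta_e| : \beta'\in\mathbb R^E \text{ is unfaithful}\Big\}.$$

Setting a coefficient to zero violates Faithfulness, so $r(G,\beta)\le\min_e|\beta_e|$. This is a trivial source of instability, and for most of the paper we exclude it.

**Definition 2 (attainable stability)** *For $0\le\epsilon<1$, the attainable stability of a structure is*

$$r_\epsilon(G)=\sup\{r(G,\beta): \epsilon\le|\beta_e|\le 1 \text{ for all } e\in E\}.$$

The case $\epsilon=0$ is the parameter cube of Uhler et al. [2013]. The simulations of Kalisch and Bühlmann [2007] use random DAGs with coefficients in $[0.1,1]$.

## 2 UNIFORM CONSISTENCY AND THE LIMITS OF STABILITY

We first show what stability buys, and then how much of it is available. All proofs are in the appendix.

### 2.1 A CANONICAL CASE

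Consider the chain $X_1\to X_2\to\cdots\to X_p$ with every coefficient equal to $1/2$. The correlation between its ends is of order $2^{-p}$. Yet no dependence can be destroyed without removing an arrow, so the radius is $1/2$. Thus a small $\lambda$ does not indicate instability.

A large $\lambda$ does indicate stability, unless the variables are nearly collinear. Call a model **$M$-regular** if $\mathrm{Var}(X_v)\le M\,\mathrm{Var}(X_v\mid X_{\mathbf O\setminus v})$ for every $v$. Spirtes and Zhang [2014] use a condition of this kind.

**Proposition 1** *(i) If the skeleton of $G$ is a forest, then $r(G,\beta)=\min_e|\beta_e|$.*
*(ii) Every $M$-regular model satisfies $\lambda(G,\beta)\le 2p^{3/2}M^{1/2}\,r(G,\beta)$.*

Part (i) restates the known fact that singly connected models admit no cancellation (see Peña [2020]). So, for regular models and up to a polynomial factor, a lower bound on $r$ is a weaker assumption than a lower bound on $\lambda$, and it can be exponentially weaker.

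### 2.2 $r$-STABILITY

For $0<r\le1$, the **$r$-Stability assumption** says that the true model has radius greater than $r$. It places no explicit bound on any correlation, but it is enough for uniform consistency.

**Theorem 1** *(i) In an $M$-regular, $r$-stable model,*

$$|\rho_{ab.C}|\ge \frac{r^2}{2M^{5/2}}$$

*whenever $a$ and $b$ are adjacent or $C$ contains a common child of $a$ and $b$.*

*(ii) There is an absolute constant $\kappa$ such that, uniformly over these models with at most $q$ parents per variable, the Markov equivalence class can be recovered with probability at least $1-\eta$ from*

$$n\ge \kappa M^5r^{-4}\big((q+2)\log p+\log(1/\eta)\big)$$

*observations. The order $r^{-4}$ cannot be improved, even for three variables.*

The bound in (i) does not depend on $p$ or on the size of $C$. It is a quantitative form of Adjacency-Faithfulness and of the collider half of Orientation-Faithfulness [Ramsey et al. 2006].

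### 2.3 COMBED CYCLES

Proposition 1 and Theorem 1 make $r$-Stability look attractive, and one might hope that a small number of cycles would do it little harm. We show that a single cycle can rule it out.

**Definition 3 (combed cycle)** *An induced subgraph $H$ of $G$ is an $(N,m,g,\Delta)$-combed cycle if the following hold.*

*(i) The skeleton of $H$ consists of a cycle and $N$ disjoint combs. A comb is a path leaving the cycle at a vertex called its root, together with $m\ge2$ leaves, called teeth, attached to distinct non-root vertices of the path, called joints. The path ends at its last joint. The first joint is within distance $g$ of the root, and consecutive joints are within distance $g$ of each other.*

*(ii) Roots and joints have no parents in $H$.*

*(iii) No vertex outside $H$ has two parents in $H$.*

*(iv) Every vertex of $H$ has fewer than $\Delta$ children in $G$, and every directed path in $H$ has at most $\Delta$ vertices.*

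Since $G$ is acyclic, the cycle contains a collider.

**Theorem 2** *Let $0<\epsilon<1$ and $D=(\Delta/\epsilon^2)^{4g+12}$. Suppose $G$ contains an $(N,m,g,\Delta)$-combed cycle with $N\ge D^4+2$, and let $u\to c$ be any arrow of the cycle into one of its colliders. Then every $\beta$ with all $|\beta_e|\in[\epsilon,1]$ becomes unfaithful when $\beta_{uc}$ alone is multiplied by $e^t$, for some $|t|\le D^3e^{-m/\Delta^2}$. In particular,*

$$r_\epsilon(G)\le 2D^3e^{-m/\Delta^2}.$$

In other words, fix all the other coefficients in any way and let $\beta_{uc}$ run from $\epsilon$ to $1$. The model passes through exactly unfaithful states at exponentially short intervals.

Here is the intuition. Two variables on the cycle are joined by two paths, and the variables can always be chosen so that the paths have opposite signs and comparable strengths. Conditioning on a tooth changes the balance slightly, and the teeth of a comb supply adjustments at every scale. Some set of teeth therefore balances the paths almost perfectly.

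The last step adapts the classical greedy representation of a number as a subsum of a slowly decreasing series [Kakeya 1914]. Steering a graph polynomial toward a zero with small attachments is also familiar from work on partition functions [Sokal 2004, Bezáková et al. 2020]. There the graph is built to suit the parameter. Here the graph is fixed first, and the coefficients may be chosen against us.

The exponential order in Theorem 2 is the worst possible. This follows from a tube estimate of Basu and Lerario [2023].

**Proposition 2** *Every DAG on $p$ variables satisfies $r_\epsilon(G)\ge (1-\epsilon)\,2^{-p}/(10p^6)$.*

A combed cycle whose arrows alternate in direction can be built with $g=2$, $\Delta=4$ and $p=N(3m+2)$, where $N$ depends only on $\epsilon$. Hence for each $\epsilon\in(0,1)$ the least attainable stability among DAGs on $p$ variables is $e^{-\Theta(p)}$. This order already occurs for a structure with one cycle and maximum degree three.

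### 2.4 RANDOM STRUCTURES

Combed cycles may look contrived, but they are typical. Let $G_{p,d}$ be the random DAG on $p$ ordered variables in which each forward arrow is present independently with probability $d/p$. The following is our main result.

**Theorem 3** *Fix $d>0$ with $d\ne1$, and $\epsilon,\eta\in(0,1)$. There is a constant $\kappa>0$ such that, for all large $p$, with probability at least $1-\eta$:*

*(i) if $d<1$, then $r_\epsilon(G_{p,d})\ge\kappa$;*

*(ii) if $d>1$, then $e^{-p}\le r_\epsilon(G_{p,d})\le e^{-\kappa p}$.*

Stability thus collapses at the threshold where the giant component appears. Only the graph is random in this statement. Once it is drawn, the upper bound in (ii) holds for every admissible coefficient vector, so no prior on those coefficients can escape it. Nor is the effect due to attenuation along long paths, since the two paths that cancel in the proof have bounded length.

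## 3 DISCUSSION

### 3.1 WITH WEAK ARROWS

Theorems 2 and 3 keep the coefficients away from zero. One might try to escape them by giving the arrows very different magnitudes, so that some path always dominates its competitors. For certain structures this fails too.

**Theorem 4** *There is a constant $\kappa>0$ such that, for all large $p$, some DAG $G$ on $p$ variables has*

$$r_0(G)\le \exp(-\kappa p^{1/4}).$$

The construction uses a seven-variable structure in which a fixed pair has partial correlations of both signs, whatever nonzero coefficients are chosen. The reason is a parity argument like the one behind the inequality of Clauser et al. [1969]. Unlike the earlier bounds, Theorem 4 is not known to be sharp. Proposition 2 leaves a gap between the exponents $1/4$ and $1$, which we have not closed.

### 3.2 THE THREE ASSUMPTIONS COMPARED

Theorem 3 does not say that large causal graphs cannot be learned. The cancellations it exhibits use large conditioning sets, whereas the procedure of Theorem 1 consults only sets of size at most $q$. The theorem concerns the justification of Faithfulness. For typical sparse structures with $d>1$, the full assumption is stable only against exponentially small perturbations. An appeal to stability must therefore be confined to fewer dependence relations, such as those a procedure actually uses.

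The other assumption of Zhang and Spirtes, the $k$-Constraint, concerns only adjacent pairs. It requires $|\rho_{ab.C}|\ge k|\mu_{ab}|$ for all $C$, where $\mu_{ab}$ is the standardized coefficient. They left open whether it can be satisfied on every DAG for every $k<1$. It can. If all coefficients equal a small $t>0$, then both $\rho_{ab.C}$ and $\mu_{ab}$ are $t+O(t^2)$ for adjacent $a,b$. The inequalities then hold strictly, and they survive a perturbation to a faithful parameter. So $k$ can be fixed before the number of variables is known, while $\lambda$ and $r$ cannot.

## Appendix

Put $A=I-(\beta_{uv})$. The inverse covariance matrix is $K=AA^T$, so that

$$K_{xx}=1+\sum_c\beta_{xc}^2,\qquad K_{xy}=-\beta_{xy}-\beta_{yx}+\sum_c\beta_{xc}\beta_{yc}\quad(x\ne y).\tag{1}$$

Let $w_v$ be row $v$ of $A$, and $e_v$ the $v$th unit vector. Given $(a,b,C)$, put $U=\mathbf O\setminus(C\cup\{a,b\})$. Let $\Pi$ be the projection onto the orthogonal complement of $\{w_v:v\in U\}$. Taking a Schur complement gives

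$$\rho_{ab.C}=-\frac{\langle w_a,\Pi w_b\rangle}{|\Pi w_a|\,|\Pi w_b|}.\tag{2}$$

This vanishes exactly when the polynomial $f_{ab.C}(\beta)=\det K_{aU,bU}$ does, where $aU=\{a\}\cup U$. The polynomial has degree at most $2p$. It is identically zero if and only if $C$ d-separates $a$ and $b$ [Spirtes et al. 1993].

Since $\mathrm{Var}(X_v)\ge1$ and $K_{vv}\ge1$, an $M$-regular model has $\mathrm{Var}(X_v)\le M$ and $|w_v|^2=K_{vv}\le M$.

**Proof of Proposition 1.**

(i) By the Cauchy–Binet formula, $f_{ab.C}=\sum_S\det A_{aU,S}\det A_{bU,S}$. Expand the determinants. Each term corresponds to two matchings in the bipartite graph of nonzero entries of $A$, which is a forest. The matchings cover the same columns, so their symmetric difference is the unique path from row $a$ to row $b$.

Each term is therefore the product of the entries on that path, a sign determined by the path, and a square. So a polynomial $f_{ab.C}$ that is not identically zero cannot vanish while all coefficients are nonzero.

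(ii) Suppose $\beta'$ is at distance $s$ from $\beta$ and makes a d-connected $\rho_{ab.C}$ vanish. Put $\delta=p^{3/2}M^{1/2}s$. We may assume $\delta<1$. Since $\|A^{-1}\|\le\sqrt{pM}$ and $\|A'-A\|\le ps$,

$$(1-\delta)^2K\preceq K'\preceq(1+\delta)^2K .$$

These inequalities pass to principal submatrices and Schur complements, hence to the two inverse covariance matrices of $(X_a,X_b)$ given $X_C$. The one belonging to $\beta'$ is diagonal. Rescale so that the other has unit diagonal, and test on $(1,1)$ and $(1,-1)$. This gives $(1-\delta)^2(1+|\rho|)\le(1+\delta)^2(1-|\rho|)$, where $\rho$ is the partial correlation under $\beta$. Thus $|\rho|\le2\delta$. **Q.E.D**

**Proof of Theorem 1.**

(i) Let $c\notin U$. Column $c$ of $A^{-1}$ is orthogonal to $w_v$ for all $v\in U$. Its $c$th entry is $1$, and its squared length is $\mathrm{Var}(X_c)\le M$. Hence $|\Pi e_c|^2\ge1/M$. Consider

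$$\phi(s,t)=\langle w_a+se_c,\ \Pi(w_b+te_c)\rangle .$$

If $c\in C$ is a common child of $a$ and $b$, then $\phi(s,t)$ is the inner product in (2) after $\beta_{ac}$ and $\beta_{bc}$ are decreased by $s$ and $t$.

If $a\to b$, take $c=b$. Then $\phi(s,t)/(1+t)$ is that inner product after $\beta_{ab}$ is decreased by $s$ and all coefficients out of $b$ are divided by $1+t$.

In both cases $\Pi$ is unchanged. If $|s|\le r$ and $|t|\le t_0=r/(2\sqrt M)$, no coefficient moves by more than $r$. So $\phi$ has constant sign on this rectangle. Now $\phi(0,0)$ is the average of the four corner values, and $rt_0|\Pi e_c|^2$ is their average with alternating signs. Therefore $|\phi(0,0)|\ge rt_0/M$. The denominator of (2) is at most $M$, which proves (i).

(ii) Let $\tau$ be the bound in (i). Call $C$ a separator of $a$ and $b$ if $|C|\le q$ and the sample partial correlation has magnitude below $\tau/2$. Declare two variables adjacent if they have no separator. Declare an unshielded triple $a-c-b$ a collider if no separator of $a$ and $b$ contains $c$.

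Suppose all these estimates are within $\tau/3$ of the truth. By (i), true adjacencies and true unshielded colliders are recognized. A nonadjacent pair is d-separated by the parents of its later member, and this set contains the middle vertex of every unshielded noncollider between the pair. So the skeleton and the unshielded colliders are correct, and they determine the equivalence class [Verma, Pearl 1990].

A sample partial correlation given $j$ variables is distributed as a sample correlation from $n-j$ observations [Anderson 1958]. By Bernstein's inequality, each of the at most $p^{q+2}$ estimates therefore fails with probability at most $\kappa_1e^{-\kappa_2(n-q)\tau^2}$, for absolute constants $\kappa_1,\kappa_2$. A union bound gives the sample size.

For the lower bound, let $r\le1/4$ and compare $a\to c\leftarrow b$ with $a\leftarrow c\to b$, all coefficients being $2r$. Both models are $2$-regular and have radius $2r$. Their correlation matrices are uniformly well conditioned and differ by $O(r^2)$. In standardized units their Kullback–Leibler divergence is thus $O(r^4)$. By Pinsker's inequality, distinguishing them requires order $r^{-4}$ observations. **Q.E.D**

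**Proof of Theorem 2.**

Write $\theta=\epsilon^2/\Delta$, so that $D=\theta^{-(4g+12)}$.

*Step 1: reduction to a tree.* Let $Z$ be the set of vertices with two parents in $H$. By Definition 3, they lie in $H$ and have no other neighbors in $H$. By (1), the graph of nonzero entries of $K$ on $H\setminus Z$ is obtained from the skeleton of $H$ by replacing each vertex of $Z$ with an edge between its parents. The entries on its edges have magnitude in $[\epsilon^2,1]$, and the diagonal entries are at most $\Delta$.

We work in this reduced graph and discard the comb rooted at $u$, if there is one. Let $u'$ be the other parent of $c$ on the cycle. Let $\sigma$ be the sign of the product of the entries $-K_{xy}$ around the reduced cycle.

- If $\sigma<0$, put $a=u$, and let $P$ be the reduced cycle with the vertex $u$ removed.
- If $\sigma>0$, put $a=c$, and let $P$ be the reduced cycle with the edge $uu'$ removed.

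Let $x,y$ be the ends of the path $P$. Let $W$ consist of $P$, the non-tooth vertices of the remaining reduced combs, and a set of their teeth still to be chosen. Put $C=\mathbf O\setminus(W\cup\{a\})$ and $\nu=-K_{W,a}$. The vector $\nu$ is supported on $\{x,y\}$, where its entries have magnitude in $[\epsilon^2,1]$. Given $X_C$, the regression coefficients of $X_W$ on $X_a$ are $K_{WW}^{-1}\nu$.

Put $J=K_{WW}$ in the first case and $J=K_{WW}-\nu\nu^T$ in the second. The subtraction removes the contribution of column $c$ of $A$, and with it the edge $uu'$. In both cases the graph of $J$ is a tree and $J\succeq A_{WW}A_{WW}^T$. Put $\Gamma=J^{-1}$. By the Sherman–Morrison formula, $K_{WW}^{-1}\nu$ is a positive multiple of $\Gamma\nu$. So for $b\in P$,

$$\rho_{ab.C}=0\iff \nu_x\Gamma_{xb}+\nu_y\Gamma_{yb}=0.\tag{3}$$

In both cases $J$ does not involve $\beta_{uc}$. Exactly one of $\nu_x,\nu_y$ involves it, and that one is proportional to it.

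*Step 2: estimates on the tree.* Let $Y$ be Gaussian with covariance $\Gamma$, and write $\varrho$ for its correlations. Since $Y$ is Markov to a tree, correlations multiply along paths.

The inverse of $A_{WW}A_{WW}^T$ is the covariance of the model on the subgraph induced by $W$. In that subgraph each vertex has at most one parent and at most $\Delta$ ancestors, itself included. Hence $\Gamma_{vv}\le\Delta$. Since also $J_{vv}\le\Delta$, every variance of a coordinate of $Y$, conditional on other coordinates or not, lies in $[1/\Delta,\Delta]$. Consequently

$$\varrho_{vv'}^2\le1-\Delta^{-2}\qquad(v\ne v').\tag{4}$$

For neighbors $v,v'$, the inverse covariance of $(Y_v,Y_{v'})$ has off-diagonal entry $J_{vv'}$ and diagonal entries at most $\Delta$. So $\varrho_{vv'}$ has the sign of $-J_{vv'}$, and

$$|\varrho_{vv'}|\ge\theta.\tag{5}$$

The product of the two terms in (3) thus has the sign of $\nu_x\nu_y\prod_{e\in P}(-J_e)$. In the first case this sign is $\sigma$. In the second it is $-\sigma$, because $\nu_x\nu_y=K_{uu'}$. Either way the two terms have opposite signs. Define

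$$F(b)=\log|\nu_x\Gamma_{xb}|-\log|\nu_y\Gamma_{yb}| .$$

It suffices to choose $b$ and the teeth so that $|F(b)|\le D^3e^{-m/\Delta^2}$. Multiplying $\beta_{uc}$ by one of $e^{\pm F(b)}$ then makes $\rho_{ab.C}$ vanish. The triple is d-connected, since other values of $\beta_{uc}$ do not make it vanish.

*Step 3: a rough balance.* Number the teeth of each comb starting from its root, and begin with exactly the odd teeth in $W$. The variance bounds give $F(x)\ge\log\theta$ and $F(y)\le-\log\theta$. Moving $b$ across an edge $vv'$ toward $y$ changes $F$ by $2\log|\varrho_{vv'}|\in[2\log\theta,0]$. So some $b\in P$ has $|F(b)|\le\log(1/\theta)\le D$.

Fix this $b$, and write $F=F(b)$. We leave the comb rooted at $b$, if any, unaltered. At least $D^4$ combs remain.

*Step 4: the effect of one tooth.* Removing a tooth $z$ from $W$ conditions $Y$ on $Y_z$. For $v,v'\ne z$ this replaces $\Gamma_{vv'}$ by

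$$\Gamma_{vv'}-\Gamma_{vz}\Gamma_{zv'}/\Gamma_{zz}=\Gamma_{vv'}(1-\varrho_{sz}^2),\tag{6}$$

where $s$ is the vertex of the $v$–$v'$ path nearest to $z$. Suppose the root $w$ of the comb of $z$ lies on the $x$ side of $b$. Then removing $z$ decreases $F$ by

$$\log\frac{1-\varrho_{wb}^2\varrho_{wz}^2}{1-\varrho_{wz}^2}=\int_{\varrho_{wb}^2\varrho_{wz}^2}^{\varrho_{wz}^2}\frac{dt}{1-t}\ \in\ [\Delta^{-2}\varrho_{wz}^2,\ \Delta^2\varrho_{wz}^2],$$

where the bounds come from (4). If $w$ lies on the $y$ side, $F$ increases by the same expression. Putting $z$ back reverses the change.

To *switch* a tooth is to move it into or out of $W$. If $F=0$ we are done. Otherwise, on each comb, either the odd teeth or the even teeth move $F$ toward zero when switched from their initial state. Call those teeth *usable*.

Define the *weight* of a tooth $z$ as $\omega(z)=(\Gamma_{wz}/\Gamma_{ww})^2$, computed with $z$ in $W$ and all other teeth in their current states. This is the squared regression coefficient of $Y_z$ on $Y_w$. By the Markov property it depends only on the states of the other teeth of the same comb. In every state the following hold.

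(a) Switching $z$ changes $F$ by an amount of magnitude in $[\omega(z)/D,\ D\omega(z)]$.

(b) The first usable tooth of a comb has weight at least $1/D$. If $z'$ is the next usable tooth after $z$, then $\omega(z')\ge\omega(z)/D$.

(c) The last usable tooth of a comb has weight at most $De^{-m/\Delta^2}$.

Indeed, $\omega(z)/\varrho_{wz}^2=\Gamma_{zz}/\Gamma_{ww}\in[\Delta^{-2},\Delta^2]$, which gives (a). The first usable tooth is within $2g+1$ edges of $w$, so by (5) its weight is at least $\Delta^{-2}\theta^{4g+2}$.

Likewise $z'$ is within $2g+1$ edges of the joint of $z$. So $\omega(z')/\omega(z)\ge\Delta^{-2}\theta^{4g+2}$ when both teeth are in $W$. By (4) and (6), removing one of them changes the weight of the other by a factor between $\Delta^{-4}$ and $\Delta^4$. Since $\Delta^{-10}\theta^{4g+2}\ge1/D$, (b) follows.

For (c), factor $\varrho_{wz}$ at the joints between $w$ and $z$. There are at least $m$ factors, and (4) applies to each.

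*Step 5: tuning.* Let $R$ denote the current value of $|F|$. Visit the combs repeatedly in a fixed cyclic order. On each visit, examine the comb's usable teeth that have not yet been examined, in order, until one has $D\omega\le R$. Switch that tooth and go to the next comb. Stop as soon as the last usable tooth of some comb comes up for examination. By (a), $F$ never crosses zero.

We claim that every tooth has $\omega\ge R/D^2$ when it comes up. Suppose this has held so far. By (a), each switch so far has multiplied $R$ by at most $1-D^{-3}$. There are three cases.

- The tooth is the first usable one of its comb. Then $\omega\ge1/D\ge R/D^2$, since $R\le D$.
- Its predecessor was just passed over. The predecessor has weight above $R/D$, and (b) applies.
- Its predecessor was switched on the previous visit, when the value of $|F|$ was $R'$. The predecessor's weight has not changed and is at least $R'/D^2$, so $\omega\ge R'/D^3$. A full round of at least $D^4$ switches has been made since, so $R\le e^{-D}R'\le R'/D$.

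This proves the claim. When the process stops, (c) gives $R\le D^3e^{-m/\Delta^2}$, as required. Finally, $r(G,\beta)\le\min(1,e^R-1)\le2R$. **Q.E.D**

**Proof of Proposition 2.**

We use Theorem 1.1 of Basu and Lerario [2023] in the following form. Let $\mathcal Z\subset\mathbb R^j$ be the zero set of a nonzero polynomial of degree at most $\delta$. A uniform point of a Euclidean ball of radius $s$ lies within Euclidean distance $t$ of $\mathcal Z$ with probability at most

$$\frac{16j\delta t}{s}\Big(1+\frac{(4\delta+1)t}{s}\Big)^{j-1}.$$

This is less than $1$ for $t=s/(50j\delta)$.

We may assume $E\neq\emptyset$. The unfaithful parameters form the zero set of the product of the $f_{ab.C}$ over d-connected triples. So we may take $\delta=p^32^{p-2}$ and $j=|E|\le p^2/2$. The box $[\epsilon,1]^E$ contains a ball of radius $s=(1-\epsilon)/2$. Some point of this ball therefore has stability radius at least $t/\sqrt j\ge(1-\epsilon)2^{-p}/(10p^6)$. **Q.E.D**

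**Proof of Theorem 3.**

Generate the skeleton by including each pair independently with probability $d/p$. Give the vertices independent uniform labels in $[0,1]$, and direct each edge toward the larger label. Up to renaming the vertices, this is $G_{p,d}$.

**Lemma** Let $d>1$. There is a $g$ with the following property. For every $\eta'>0$ and all sufficiently large $\ell$, put $\Delta=\lceil\log\ell\rceil$ and condition on the presence of a given cycle of length $\ell$ in the skeleton. Then there is $\delta'>0$ such that, for large $p$, with probability at least $1-\eta'$ this cycle belongs to an $(N,m,g,\Delta)$-combed cycle with $N\ge(\Delta/\epsilon^2)^{16g+48}+2$ and $m\ge\delta'p$.

**Proof** We grow the combs by depth-first search, as in the long path arguments of Ajtai et al. [1981] and Krivelevich and Sudakov [2013].

*Blocks.* Consider a Poisson($d$) branching tree with independent uniform labels. Call a vertex $v_g$ at depth $g\ge4$, with ancestral line $v_0,\dots,v_g$, *good* if $v_2$ has a smaller label than each of $v_1$, $v_3$ and some further offspring $z$ of $v_2$. The vertex $v_2$ will serve as a joint and $z$ as its tooth.

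The expected number of good vertices is a positive constant times $d^{g-3}$, whatever the label of $v_0$. Fix $g$ so that it exceeds $4$. By monotone convergence, fix $B\ge g+1$ so that it still exceeds $3$ when we count nothing unless generations $0,\dots,g$ have at most $B$ vertices in all. Both $g$ and $B$ depend only on $d$.

*The cycle.* Reveal all pairs that meet the given cycle. Call a vertex *touched* once it lies on a revealed edge, and reveal its label at that time. With probability tending to one as $p\to\infty$ and then $\ell\to\infty$, the following hold.

- The cycle has no chord, and no outside vertex has two neighbors on it.
- Its vertices have degree less than $\Delta$, and its directed paths have at most $\Delta$ vertices. The limiting failure probability is at most $\ell d^{\Delta-2}/(\Delta-2)!+2\ell/\Delta!$.
- At least $\kappa_0\ell$ of its vertices have a smaller label than both cycle neighbors and some outside neighbor, where $\kappa_0=\kappa_0(d)>0$. To see this, apply the law of large numbers to the middle vertices of disjoint consecutive triples.

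For each vertex of the last kind, choose one such outside neighbor as an *initial seed*.

*Attempts.* We make one attempt from each initial seed in turn. An attempt maintains a stack of waiting seeds, at first just the initial one. In each step it removes the most recent seed and explores a *block* of depth $g$ from it, breadth first. Each vertex of the block at depth less than $g$ is *examined*, which means that all unrevealed pairs at that vertex are revealed, one at a time.

The block is abandoned as soon as it has more than $B$ vertices, or a newly revealed edge leads to a vertex that is already touched. If that vertex is a seed awaiting its turn, the seed is discarded. If the block is completed, its good vertices are pushed onto the stack. The attempt ends when the stack is empty or after $T=\lfloor\delta p\rfloor$ steps, where $\delta>0$ is chosen small in terms of $\ell$.

Altogether at most $\gamma p$ vertices are touched, where $\gamma=\ell B\delta+o(1)$. Given the past, the number of untouched neighbors of an examined vertex is binomial with mean between $(1-\gamma)d$ and $d$, and their labels are fresh. A block meets a touched vertex with probability at most $B\gamma d$. So for small $\delta$ and large $p$, a block yields at least $3$ new seeds in conditional expectation. The change $\zeta$ in the stack size therefore satisfies $-2\le\zeta\le B$ and has conditional mean at least $1$.

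With $t=1/(2B^2)$, the conditional mean of $e^{-t\zeta}$ is at most $1-t+t^2B^2=1-t/2$. By optional stopping, the stack empties with probability at most $e^{-t}$. By Markov's inequality, it survives $T$ steps and ends with size at most $T/4$ with probability at most $e^{tT/4}(1-t/2)^T=o(1)$. So, given the past, an attempt ends with more than $T/4$ waiting seeds with probability at least $\pi=(1-e^{-t})/2$.

The waiting seeds always come from completed blocks on a single line of descent, and each block supplies at most $B$ of them. A successful attempt therefore gives a line of at least $T/(4B)$ completed blocks. Their paths and teeth form a comb with at least $T/(4B)$ teeth and spacing at most $g$.

The probability that any initial seed is discarded before its turn is at most $\ell^2Bd\delta$, which is small. Since $\pi$ does not depend on $\ell$, at least $\pi\kappa_0\ell/2$ attempts succeed with probability close to one. For large $\ell$ this exceeds the required $N$, which is polynomial in $\log\ell$. Let $H$ consist of the cycle and these combs, each cut to $m=\lfloor T/(4B)\rfloor$ teeth.

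*Verification.* The labels ensure that roots and joints have no parents in $H$. Off the cycle, degrees are at most $B<\Delta$. A directed path cannot pass through a root or a joint, so it has at most $\Delta$ vertices.

It remains to exclude extra edges and outside common children. Let $v\in H$ be off the cycle. Then $v$ was examined in a completed block and was never discarded. So when its examination began, its only touched neighbor was the vertex from which it was discovered, and that vertex is in $H$.

If $v'\in H$ was examined earlier or lies on the cycle, then $v'$ and all its neighbors were touched by that time. Hence $v'$ is adjacent to $v$ only if it discovered $v$, and any common neighbor of $v$ and $v'$ lies in $H$. Pairs on the cycle were treated above. Thus $H$ is induced and satisfies Definition 3. **Q.E.D**

**Proof of Theorem 3** (i) If the component of a vertex contains a cycle, some path from that vertex ends with an extra edge back to the path. So the expected number of such vertices is at most $\sum_j jd^{j+1}<\infty$. With probability at least $1-\eta$, their number is bounded by a constant. Use Proposition 2 on those components. On the tree components set all coefficients to $1$ and use Proposition 1. The radius of a model is the least radius of its components, so (i) follows.

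(ii) The lower bound follows from Proposition 2. For fixed $\ell$, the number of $\ell$-cycles in the skeleton is asymptotically Poisson with mean $\mu=d^\ell/(2\ell)$, and its expectation tends to $\mu$ [Erdős, Rényi 1960]. So it is at least $\mu/2$ except with probability $4/\mu+o(1)$.

By the Lemma, the expected number of $\ell$-cycles that do not extend to a suitable combed cycle is at most $\eta'\mu+o(1)$. Their number is less than $\mu/2$ except with probability $2\eta'+o(1)$. Take $\eta'=\eta/4$ and $\ell$ large. Then with probability at least $1-\eta$ some cycle extends, and Theorem 2 gives the upper bound. **Q.E.D**

**Proof of Theorem 4.**

For each integer $L\ge1$ we construct a DAG with $O(L^4)$ vertices and $r_0\le2^{-L}$. Isolated vertices can then be added. All implied constants are absolute. We may assume that every $|\beta_e|\ge2^{-L}$, since otherwise there is nothing to prove.

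The graph consists of two parentless vertices $a,b$ and a number of *branches* that share only $a$ and $b$. A branch has parentless vertices $h_0,\dots,h_{m-1}$, and we put $h_m=b$. For $1\le i\le m$ it has a *link*, consisting of $Q$ childless vertices with parents $h_{i-1}$ and $h_i$. It also has five vertices $x,x',v,y,y'$ with arrows

$$a\to x\to v\leftarrow x'\leftarrow h_0,\qquad a\to y\leftarrow v\to y'\leftarrow h_0 .$$

Childless vertices outside $C$ can be deleted from the model, and we compute $K$ after deleting them. Then $\rho_{ab.C}=0$ exactly when the *values* $t=K_{aI}K_{II}^{-1}K_{Ib}$ of the branches sum to zero. Here $I$ is the set of remaining interior vertices of the branch outside $C$. Conditioning on the whole interior gives the value $0$.

*Both signs are available.* Leave every $h_i$ out of $C$, and condition on one vertex of each link. Among the five further vertices use one of the following settings.

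| In $C$ | Path in the graph of $K$ | Product of the entries $-K_e$ |
|---|---|---|
| $v$ | $a,x,x',h_0$ | $-\beta_{ax}\beta_{xv}\beta_{x'v}\beta_{h_0x'}$ |
| $x',y'$ | $a,x,v,h_0$ | $-\beta_{ax}\beta_{xv}\beta_{vy'}\beta_{h_0y'}$ |
| $x,y$ | $a,v,x',h_0$ | $-\beta_{ay}\beta_{vy}\beta_{x'v}\beta_{h_0x'}$ |
| $x,x',y,y'$ | $a,v,h_0$ | $+\beta_{ay}\beta_{vy}\beta_{vy'}\beta_{h_0y'}$ |

In each setting the graph of $K$ on $I\cup\{a,b\}$ is a path, and

$$t=\prod_e(-K_e)\big/\det K_{II}.\tag{7}$$

The product of the four entries in the last column is negative. So one setting gives $t>0$ and another gives $t<0$. Call these the two *basic values* of the branch.

We have $1\le\det K_{II}\le4^{m+2}$, by $K_{II}\succeq A_{II}A_{II}^T$ and Hadamard's inequality. So basic values have magnitude between $2^{-O(mL)}$ and $1$.

The two basic values of a branch differ in magnitude by a factor $2^{O(L)}$, independently of $m$. This is clear for the numerators in (7). For the denominators, the block of $K$ on $h_1,\dots,h_{m-1}$ is the same in both settings. Its Schur complement in $K_{II}$ has order at most three, with diagonal at most $4$. The inverse of that complement has diagonal at most $5$, a bound on the marginal variances involved. So its determinant lies in $[5^{-3},4^3]$.

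*Magnitudes are adjustable.* Each vertex of a link has a coefficient vector $z=(z_1,z_2)\in[-1,1]^2$. With $Q=O(L)$, the pigeonhole principle gives two vertices in each link with $|z-z'|\le0.1$ and $z_1'z_2'/(z_1z_2)\in[1,2]$. Use the first for the basic values.

Adding the second to $C$ multiplies the numerator of (7) by a factor in $[2,3]$. It multiplies the denominator by one plus the variance of $z_1'X_{h_{i-1}}+z_2'X_{h_i}$ given $a$, $b$ and the previous $C$. The corresponding variance for $z$ is at most $|z|^2/(1+|z|^2)\le2/3$, because the first vertex is in $C$. So the variance for $z'$ is at most $(\sqrt{2/3}+0.1)^2<0.85$. Thus each such addition multiplies $t$ by a factor in $[1.08,3]$.

*Cancellation.* Let $m$ be a large constant multiple of $L$. The binary logarithms of the positive basic values fall into $O(L)$ intervals of length $L$. With $O(L^2)$ branches, some $7L$ of them fall into one interval. Let $\alpha$ be the largest magnitude of a basic value of these branches. All their basic values have magnitude at least $2^{-O(L)}\alpha$.

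By the choice of $m$, for any $T\in[\alpha,3\cdot2^L\alpha]$ each of these branches can be given a value of either sign with magnitude in $[T/3,T]$. Give the first a value $t_1\in[2^L\alpha,3\cdot2^L\alpha]$. While the running sum $R$ is at least $\alpha$, give the next a value in $[-R,-R/3]$. After at most $6L$ further branches,

$$0\le R<\alpha\le2^{-L}t_1 .$$

Give all other branches the value $0$.

By (7), $t_1$ is proportional to one of $\beta_{ax},\beta_{ay}$ in the first branch, and no other value depends on that coefficient. Multiplying it by $1-R/t_1$ makes $\rho_{ab.C}$ vanish and moves $\beta$ by at most $2^{-L}$. The triple is d-connected, since other multipliers leave $\rho_{ab.C}$ nonzero. The graph has $O(L^2)\cdot O(mQ)=O(L^4)$ vertices. **Q.E.D**
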